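\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\def\Pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{{\bf R}}
\def\CC{{\cal C}}
\def\EE{{\cal E}}
\def\eps{\varepsilon}
\def\sd{\operatorname{sd}}
\def\Var{\operatorname{Var}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Fact}{Fact}

\begin{document}

\title{Time-uniform confidence bands for a log-concave density\\ that attain the parametric constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a confidence band that covers a log-concave density $f$ at all locations and at all sample sizes simultaneously, with a guaranteed level. If $\log f$ is linear on an unknown interval, then both boundaries of the band for $\log f$ lie within $\sigma(x)\sqrt{2\log\log n/n}+O_P(n^{-1/2})$ of $\log f(x)$ there. Here $\sigma^2(x)$ is the explicit information bound that applies when the linearity is known. This is optimal up to the $n^{-1/2}$ term at almost every member of a two-parameter family, even among procedures that are valid only in that family. Walther, Ali, Shen and Boyd obtained the order $\sqrt{\log\log n/n}$ with an unspecified constant and with coverage at a single sample size. When tuned to a single sample size, the new band has width $O_P(n^{-1/2})$ on linear pieces. It also attains the rate $(\log n/n)^{2/5}$ for smooth $\log f$, and the optimal leading constant extends to every dimension.
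\end{abstract}

\section{Introduction}

An informative confidence statement about the value of a density requires some assumption, see Donoho~(1988). A shape constraint is a convenient one, because it does not ask for a numerical bound on a derivative. We consider log-concave densities $f=\exp\phi$, with $\phi$ concave and possibly equal to $-\infty$. Most of the theory for this class concerns the maximum likelihood estimator. D\"umbgen and Rufibach~(2009) obtained its uniform rates of convergence, and Kim, Guntuboyina and Samworth~(2018) showed that it converges at a nearly parametric rate when $\phi$ is $k$-affine, that is, made up of $k$ linear pieces. Deng, Han and Sen~(2020) derived asymptotic pointwise confidence intervals from it.

Bands with finite sample coverage can be obtained by inverting a goodness-of-fit test within the shape-constrained class, as in Hengartner and Stark~(1995). For convex functions in Gaussian white noise, D\"umbgen~(2003) obtained in this way optimal rates, sharp constants at points of positive curvature, and the order $n^{-1/2}$ on linear pieces. Datta, Mukherjee and Sen~(2024) treat several dimensions. Walther, Ali, Shen and Boyd~(2022) developed the approach for log-concave densities. Their Theorem~1 says that if $\phi$ is linear on an interval $J$, then with probability tending to one their band is within $C\sqrt{\log\log n/n}$ of $f$ on a given closed interval in the interior of $J$. The constant $C$ is not identified, and the coverage refers to a sample size chosen in advance.

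An iterated logarithm is known to be the price of a much stronger guarantee, namely coverage at all sample sizes simultaneously. Such confidence sequences remain valid under any stopping rule. They go back to Darling and Robbins~(1967); see Howard, Ramdas, McAuliffe and Sekhon~(2021) for a general treatment. Farrell~(1964) showed that the iterated logarithm is necessary for tests in exponential families. Duchi and Haque~(2024) proved lower bounds of this order, up to a constant factor, for deterministic error bounds in general models. Gangrade, Rinaldo and Ramdas~(2023) gave a sequential test of whether a density is log-concave, but we know of no earlier confidence sequence for the log-concave density itself.

We construct one whose boundaries, on the logarithmic scale, are at distance at most
$$
\sigma_J(x)\sqrt{\frac{2\log\log n}{n}}+O_P(n^{-1/2})
$$
from $\phi(x)$ for $x\in J$, where
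\begin{equation}\label{sigma}
\sigma_J^2(x):=\frac{1}{F(J)}\Bigl(1+\frac{(x-\bar x_J)^2}{\Sigma_J}\Bigr)-1 .
\end{equation}
Here $F$ is the distribution of an observation $X$, and $\bar x_J$ and $\Sigma_J$ are the mean and variance of $X$ given $X\in J$. We also show that a statistician who knows $f$ up to two parameters cannot do better, apart from a null set of parameters. So in the time-uniform problem, protection against all log-concave densities costs only an additive $O_P(n^{-1/2})$. No union bound over fixed sample bands at geometrically spaced sample sizes can give this result, see Section~\ref{examples}. The new ingredient is to let the curvature of each candidate density determine the sample size at which that candidate is tested most severely.

\section{Constructing a time-uniform confidence band}

Let $X_1,X_2,\ldots$ be i.i.d.\ with log-concave density $f=e^\phi$, and let $F_n$ be the empirical distribution of the first $n$ observations. We write $g=e^\psi$ for a candidate log-concave density, $G$ for its distribution and its cdf, and $Gs:=\int s\,dG$. Fix $\alpha\in(0,1)$ and a target sample size $n_0\ge1$; the choice $n_0=1$ is allowed. Put
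$$
\lambda(r):=\log(1+|\log r|),\qquad \lambda_n:=\lambda(n/n_0).
$$

\subsection{A sequential test for one integral}

For $r>0$ and $\eta\in(0,1)$ define
$$
h:=1+\lfloor|\log r|\rfloor,\qquad m:=\lceil1+\log h\rceil,\qquad
\Lambda(r,\eta):=e^{1/m}\log\frac{8hm^3}{\eta}.
$$
Since $e^{1/m}\le1+2/m$ and $\log h\le\min(m,\lambda(r))$, there is a universal $C$ with
\begin{equation}\label{Lam}
\Lambda(r,\eta)\le\lambda(r)+C\log\frac{2+\lambda(r)}{\eta}.
\end{equation}
A \emph{test} is a triple $(s,\tau,\eta)$ consisting of a measurable function $s$ with $|s|\le1$, a \emph{horizon} $\tau>0$, and an error probability $\eta$. We say that $g$ passes it at time $n$ if
$$
|F_ns-Gs|\le\sd_G(s)\sqrt{\frac{2\Lambda}{n}}+\frac{\Lambda}{n},\qquad\Lambda=\Lambda(n/\tau,\eta).
$$

\begin{Lemma}\label{boundary}
If the data come from $g$, then with probability at least $1-\eta$ the density $g$ passes $(s,\tau,\eta)$ at all times. The probability that it fails at time $n$ tends to zero as $n\to\infty$.
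\end{Lemma}

This is a version of the stitching argument of Darling and Robbins~(1967) and Howard et al.~(2021). Subdividing the epochs preserves the constant in the law of the iterated logarithm, as in Ramdas and Martinez-Taboada~(2026).

\subsection{Bounds for the log density and its curvature}

For $j\ge4$ the quantiles $G^{-1}(i2^{-j})$ split $\R$ into intervals $A_1,\ldots,A_{2^j}$, open on the left, which we call the \emph{cells of $g$ at level $j$}. The cell $A_i$ is \emph{inner} if $5\le i\le2^j-4$, and its \emph{block} is then $A_{i-3}\cup\dots\cup A_{i+3}$. Let $\nu_g((a,b]):=\psi'_+(a)-\psi'_+(b)$ be the curvature measure on the interior of the support of $g$. For an inner cell $A$ of length $|A|$ put
$$
\kappa(A):=|A|\,\nu_g(A).
$$

\begin{Lemma}\label{concave}
Let $A$ be an inner cell of $g$. Suppose that $|\log(F(A')/G(A'))|\le\eps$ for the seven cells $A'$ of its block, and that $|\phi-L|\le\Delta$ on the block for some affine $L$. Then
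$$
\sup_A|\psi-\phi|\le26(\eps+\Delta)\qquad\mbox{and}\qquad\kappa(A)\le16(\eps+\Delta).
$$
\end{Lemma}

\subsection{The confidence set and the band}

At each level $j\ge4$ the candidate $g$ is given the following tests, all with $\eta=\eta_j:=\alpha2^{-5j}$.
\begin{itemize}
\item[(T1)] $s$ is the indicator of a cell, and $\tau=n_0$.
\item[(T2)] $s$ is affine on a union of consecutive inner cells, with end values in $2^{-j}{\bf Z}\cap[-1,1]$, and vanishes elsewhere; $\tau=n_0$.
\item[(T3)] $s$ is the indicator of a cell in the block of an inner cell $A$ with $\kappa(A)>0$, and $\tau=2^j/\kappa(A)^2$.
\end{itemize}
Let $\CC_n(\alpha)$ be the set of log-concave densities that pass all of their tests at time $n$, and define
$$
\hat\ell_n(x):=\inf_{g\in\CC_n(\alpha)}\log g(x),\qquad
\hat\mu_n(x):=\sup_{g\in\CC_n(\alpha)}\log g(x).
$$
Level $j$ has at most $8\cdot2^j+2^{2j-1}(2^{j+1}+1)^2\le4\cdot2^{4j}$ tests, so the error probabilities sum to less than $\alpha$. The tests given to $f$ depend on $f$ but not on the data. Lemma~\ref{boundary}, the union bound and dominated convergence therefore give:

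\begin{Proposition}\label{valid}
For every log-concave $f$ and every $n_0$,
$$
\Pr_f\bigl\{e^{\hat\ell_n(x)}\le f(x)\le e^{\hat\mu_n(x)}\ \mbox{ for all $x\in\R$ and all $n\ge1$}\bigr\}\ge1-\alpha .
$$
Moreover $\Pr_f\{f\in\CC_n(\alpha)\}\to1$ as $n\to\infty$.
\end{Proposition}

\noindent{\bf Remarks: 1.} The tests (T1) are a weighted Bonferroni scan over dyadic intervals, of the kind used by Walther et al.~(2022). The tests (T2) contain approximations to the efficient scores of a linear piece.

{\bf 2.} The tests (T3) are what makes the parametric constant attainable. A candidate with curvature $\kappa$ on a cell of mass $2^{-j}$ can be told apart from all densities that are log-linear on the block after roughly $2^j/\kappa^2$ observations. This number is determined by the candidate, so the error probability can be concentrated near it and no iterated logarithm is incurred. On a linear piece of $\phi$, the surviving candidates are then linear up to $O_P(n^{-1/2})$. Only their intercept and slope are uncertain at the order $\sqrt{\log\log n/n}$.

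\section{Large sample performance of the band}

We measure the band by
$$
D_n(x):=\sup_{g\in\CC_n(\alpha)}|\log g(x)-\phi(x)|,
$$
with $D_n:=0$ if $\CC_n(\alpha)$, and hence the band, is empty. Otherwise both $\hat\ell_n(x)$ and $\hat\mu_n(x)$ are within $D_n(x)$ of $\phi(x)$. All upper bounds are proved on measurable events and with measurable majorants, so the measurability of these suprema plays no role.

\subsection{Linear pieces}

For $x$ in an interval $J$, let $\delta(x)$ be the smaller of $F(J\cap(-\infty,x])$ and $F(J\cap[x,\infty))$.

\begin{Theorem}\label{main}
Let $f$ be a log-concave density such that $\log f$ is linear on an open, possibly unbounded, interval $J$. For every $\eps>0$ there are constants $C$ and $n_1$ such that the following holds for all $n\ge n_1$ and all $n_0\in[1,n]$. With probability at least $1-\eps$,
\begin{equation}\label{mainbound}
D_n(x)\le\sigma_J(x)\sqrt{\frac{2\lambda_n}{n}}+C\sqrt{\frac{\log(1/\delta(x))}{n\,\delta(x)}}
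\end{equation}
for all $x\in J$ with $\delta(x)\ge(\log n)^2/n$.
\end{Theorem}

For fixed $n_0$ we have $\lambda_n=\log\log n+o(1)$. Hence, uniformly on a compact $I\subset J$,
$$
e^{\hat\mu_n(x)}-e^{\hat\ell_n(x)}\le2f(x)\,\sigma_J(x)\sqrt{\frac{2\log\log n}{n}}+O_P(n^{-1/2}).
$$
If the sample size is known in advance, as in Walther et al.~(2022), we take $n_0=n$. Then $\lambda_n=0$ and the maximal width on $I$ is $O_P(n^{-1/2})$.

Since (\ref{mainbound}) reaches almost to the ends of $J$, it also controls the area of the band over the whole line.

\begin{Corollary}\label{area}
Let $\log f$ be $k$-affine with pieces $J_1,\ldots,J_k$, and put $\sigma:=\sigma_{J_i}$ on $J_i$. Then $\int\sigma f\le\sqrt{2k-1}$ and, uniformly in $n_0\in[1,n]$,
$$
\int_\R\bigl(e^{\hat\mu_n}-e^{\hat\ell_n}\bigr)_+\le2\sqrt{\frac{2\lambda_n}{n}}\int\sigma f+O_P(n^{-1/2}).
$$
\end{Corollary}

\subsection{A matching lower bound}

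Fix a log-concave density $e^{\phi_0}$ and a point $x$ in the interior of its support. Let $\Theta$ be the set of affine functions $\theta$ with $\theta(x)<\phi_0(x)$, with Lebesgue measure on the coefficients, and let
$$
f_\theta\ \propto\ \exp\min(\phi_0,\theta),\qquad\theta\in\Theta .
$$
This density is log-concave, and it is log-linear on the interior $J_\theta$ of $\{\phi_0>\theta\}$. Write $\gamma(\theta):=\log f_\theta(x)$, and let $\sigma(\theta)$ be $\sigma_{J_\theta}(x)$ computed under $f_\theta$. These families come arbitrarily close to every density in Theorem~\ref{main}. Indeed, take $J$ maximal and $\phi_0=\phi$, and let $\theta$ tend to the linear piece while staying below it on $J$. Then $f_\theta\to f$ and $\sigma(\theta)\to\sigma_J(x)$ by dominated convergence.

\begin{Theorem}\label{lower}
Let $U_n=U_n(X_1,\ldots,X_n)$ satisfy $\Pr_\theta\{U_n\ge\gamma(\theta)\mbox{ for all }n\}\ge1-\alpha$ for all $\theta\in\Theta$. Let $M_n\to\infty$ arbitrarily slowly, and put
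$$
\pi_n(\theta):=\Pr_\theta\Bigl\{U_n-\gamma(\theta)\le\sigma(\theta)\sqrt{\frac{2\log\log n}{n}}-\frac{M_n}{\sqrt n}\Bigr\}.
$$
Then $\liminf_n\pi_n(\theta)\le\alpha$ for almost every $\theta$, and for every compact $Q\subset\Theta$
$$
\limsup_{N\to\infty}\frac1{\log N}\sum_{n=3}^N\frac1n\int_Q\pi_n(\theta)\,d\theta\le\alpha|Q| .
$$
The analogous statement holds for lower confidence bounds.
\end{Theorem}

So for fixed $n_0$, the constant $\sigma_J(x)$ in Theorem~\ref{main} cannot be lowered on a set of parameters of positive measure, and no term of larger order than $n^{-1/2}$ can be subtracted there. The second statement shows that this concerns most sample sizes on a logarithmic scale, not merely a sparse subsequence.

\subsection{Arbitrary log-concave densities}

For $0<p\le\min(F(x),1-F(x))$ define
$$
W(x,p):=\{y:|F(y)-F(x)|\le p/2\},\qquad\Delta(x,p):=\inf_{L\ {\rm affine}}\ \sup_{W(x,p)}|\phi-L| .
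$$

\begin{Theorem}\label{general}
There is a constant $C$ depending only on $\alpha$ such that for every log-concave $f$ and all $n,n_0,t\ge1$, with probability at least $1-e^{-t}$,
$$
D_n(x)\le C\Bigl(\Delta(x,p)+\sqrt{\frac{\log(1/p)+\lambda_n+t}{np}}\Bigr)
$$
for all $x$ and $p$ as above with $np\ge C(\log(1/p)+\lambda_n+t)$.
\end{Theorem}

Suppose $\phi$ is finite and H\"older smooth of order $\beta\in[1,2]$ near a compact interval $I$, so that $\Delta(x,p)=O(p^\beta)$ uniformly on $I$. Take $t=2\log n$ and $p=(\log n/n)^{1/(2\beta+1)}$. For fixed $n_0$, the Borel--Cantelli lemma gives
$$
\sup_ID_n=O\bigl((\log n/n)^{\beta/(2\beta+1)}\bigr)\quad\mbox{almost surely.}
$$
This is the usual minimax rate in the supremum norm. Walther et al.~(2022) conjectured that their band attains the minimax rate for smooth $\log f$; Theorem~\ref{general} establishes this rate for the present band. Its proof is a bias and variance argument in the manner of D\"umbgen~(2003).

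\subsection{Several dimensions}

On $\R^d$ we use a different list of tests. Enumerate as $P_1,P_2,\ldots$ the polytopes with rational vertices and nonempty interior. Enumerate as $s_1,s_2,\ldots$ the functions $b1_{P_i}$, where $b$ is affine with rational coefficients and $|b|\le1$ on $P_i$. For a candidate $g=e^\psi$ let
$$
\kappa_i:=\inf_{L\ {\rm affine}}\ \sup_{P_i}|\psi-L| .
$$
Put $\tau_i:=\kappa_i^{-2}$ if $0<\kappa_i<\infty$, and $\tau_i:=n_0$ otherwise and for $i=0$. Define $\CC_n(\alpha)$ by the tests $(s_r,\tau_i,\alpha2^{-r-i-1})$ with $r\ge1$ and $i\ge0$. The error probabilities sum to $\alpha$, so Proposition~\ref{valid} holds on $\R^d$. In (\ref{sigma}), replace $(x-\bar x_J)^2/\Sigma_J$ by $(x-\bar x_J)^T\Sigma_J^{-1}(x-\bar x_J)$, with $\Sigma_J$ the conditional covariance matrix.

\begin{Theorem}\label{multi}
Let $f$ be a log-concave density on $\R^d$ such that $\log f$ is affine on an open convex set $J$, and let $I\subset J$ be compact. For every $\eps>0$ there are $C$ and $n_1$ such that for all $n\ge n_1$ and $n_0\in[1,n]$, with probability at least $1-\eps$,
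$$
D_n(x)\le(\sigma_J(x)+\eps)\sqrt{\frac{2\lambda_n}{n}}+\frac C{\sqrt n}\qquad\mbox{for all }x\in I .
$$
Theorem~\ref{lower} holds on $\R^d$ without change.
\end{Theorem}

\section{Some examples}\label{examples}

For the standard exponential density, (\ref{sigma}) gives $\sigma(x)=|x-1|$ and $\int\sigma f=2/e$. This $\sigma(x)$ is the asymptotic standard deviation of the maximum likelihood estimator of $\log f(x)$ in the family of exponential distributions. For the density $e^{-|x|}/2$ we get $\sigma^2(x)=1+2(|x|-1)^2$ for $x\ne0$. For the Gaussian density, Theorem~\ref{general} gives the rate $(\log n/n)^{2/5}$ on compact sets.

For the uniform density $f$ on $[0,1]$ we get $\sigma(x)=\sqrt{12}\,|x-\frac12|$. So at $x=\frac12$ the band has width $O_P(n^{-1/2})$, although it is valid at all sample sizes. This example shows why the calibration has to depend on the candidate. The standard route to a confidence sequence applies a fixed sample procedure at $n=2^i$ with summable error probabilities $\alpha_i$, see Duchi and Haque~(2024, Section~4). Summability forces $\alpha_i\le1/\log n$ for infinitely many $i$. Consider such $n$, and any $U_n$ with $\Pr_g\{U_n<\log g(\frac12)\}\le1/\log n$ for all log-concave $g$. For $0<c<1$ take
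$$
g(y)=1+\sqrt3\,\rho\,(1-|4y-2|)\ \mbox{ on }[0,1],\qquad\rho=c\sqrt{2\log\log n/n}.
$$
Under $f$, the log likelihood ratio $-\sum_{i\le n}\log g(X_i)$ has mean $c^2\log\log n+o(1)$ and variance $O(\log\log n)$. It is therefore below $c\log\log n$ with probability tending to one, and
$$
\Pr_f\{U_n<\log g(\tfrac12)\}\le o(1)+(\log n)^{c-1}\to0 .
$$
Thus $U_n\ge(\sqrt3-o_P(1))\sqrt{2\log\log n/n}$ at these sample sizes, however good the fixed sample procedure is.

\section{Discussion}

For coverage at all sample sizes, log-concavity alone yields the same precision on a linear piece as a parametric model, up to $O_P(n^{-1/2})$. The same band has the usual nonparametric rate where the log density is smooth.

The band is not the one of Walther et al.~(2022), and their difference of convex algorithm does not apply to it as it stands, since the tests now depend on the candidate. We have not addressed computation, and we have not optimized the constants in the remainder terms, which will matter at practical sample sizes. It also remains open whether the $\eps$ in the leading term of Theorem~\ref{multi} can be removed when $d\ge2$.

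\section{Proofs}

The positive constants $c$ and $C$ may change from line to line. We use three standard facts.

\begin{Fact}\label{quant}
A log-concave density on $\R^d$ is bounded by $Ce^{-c|y|}$ (Cule and Samworth, 2010, Lemma~1). For $d=1$, the function $q:=g\circ G^{-1}$ is positive and concave on $(0,1)$, since its right derivative is $\psi'_+\circ G^{-1}$ (Bobkov, 1996). Hence $q(v)/v$ is non-increasing and $q(v)/(1-v)$ is non-decreasing. Also $G^{-1}(b)-G^{-1}(a)=\int_a^bdv/q(v)$.
\end{Fact}

\begin{Fact}\label{bern}
If $S_n$ are the partial sums of i.i.d.\ centered variables with variance $v^2$ and absolute value at most $2$, then $\Pr\{\max_{n\le N}|S_n|>v\sqrt{2Nz}+z\}\le2e^{-z}$ for $z>0$. This is Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem~2.10), with Doob's inequality in place of Markov's.
\end{Fact}

\begin{Fact}\label{kernel}
The affine function $K_x(y):=F(J)^{-1}\bigl(1+(x-\bar x_J)^T\Sigma_J^{-1}(y-\bar x_J)\bigr)$ satisfies $\int_JK_x\,a\,f=a(x)$ for every affine $a$. Taking $a=1$ and $a=K_x$ gives $\Var_F(K_x1_J)=K_x(x)-1=\sigma_J^2(x)$.
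\end{Fact}

\subsection{Proof of Lemma~\ref{boundary}}

For a given value of $h$, the number $\log n$ ranges over two intervals of length one. Divide each into $m$ equal parts. If $N$ is the largest sample size in a part, then $N\le e^{1/m}n$ for every $n$ in that part. By Fact~\ref{bern} with $z=\log(8hm^3/\eta)$, the test fails somewhere in the part with probability at most $\eta/(4hm^3)$. This tends to zero as $h\to\infty$, and the sum over all parts is at most $\frac\eta2\sum_{h\ge1}h^{-1}(1+\log h)^{-2}\le\eta$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{concave}}

By Fact~\ref{quant}, $q(v+2^{-j})/q(v)\in[\frac12,2]$ for $2^{-j}\le v\le1-2^{1-j}$. So adjacent cells in the block of $A=A_i$ have lengths within a factor 2 of each other.

The ratio $G(A')/F(A')$ is a weighted average of $e^{\psi-\phi}$, which is continuous in the interior of $A'$. Hence $A_{i-3},A_{i-1},A_{i+1},A_{i+3}$ have interior points $y_1<y_2<y_3<y_4$ at which the concave function $u:=\psi-L$ satisfies $|u|\le\eps':=\eps+\Delta$. Both $y_2-y_1$ and $y_4-y_3$ are at least $|A|/4$. By concavity, the one-sided derivatives of $u$ on $(y_2,y_3)\supset A$ are therefore at most $8\eps'/|A|$ in absolute value. This gives $\kappa(A)\le16\eps'$. For $y\in A$ we have $y-y_2\le3|A|$, so $|u(y)|\le25\eps'$ and $|\psi(y)-\phi(y)|\le26\eps'$. \hfill$\Box$

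\subsection{Proof of Theorem~\ref{general}}

We prove this theorem first because its argument is used for Theorem~\ref{main}. In this subsection constants depend only on $\alpha$.

\begin{Lemma}\label{transfer}
For $t\ge1$ there is an event $\EE_n(t)$ of probability at least $1-e^{-t}$ on which the following holds for all $g$, $j$ and $\tau$. If $A$ is a cell of $g$ at level $j$, if $g$ passes $(1_A,\tau,\eta_j)$ at time $n$, and if
$\omega^2:=2^j(j+t+\lambda(n/\tau))/n\le c$, then
$$
|\log(F(A)/G(A))|\le\min(C\omega,\log2).
$$
\end{Lemma}

Work on $\EE_n(t)$ and let $g\in\CC_n(\alpha)$. Given $x$ and $p$, choose $j$ with $p/32<2^{-j}\le p/16$. Since $p\le\frac12$, we have $5\le j\le C\log(1/p)$. By (T1) and the assumption on $np$, the lemma applies to all cells at level $j$, so each has $F$-mass in $[p/64,p/8]$. If $x\in A_i$, then $p\le\min(F(x),1-F(x))$ forces $8\le i\le2^j-7$. Thus
\begin{equation}\label{cell}
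\mbox{the cell containing $x$ is inner, has $F$-mass at least $p/64$, and its block lies in $W(x,p)$.}
\end{equation}
The theorem now follows from Lemma~\ref{concave}.

\medskip\noindent{\bf Proof of Lemma~\ref{transfer}:}
For $i\ge3$ split $\R$ into $2^i$ intervals of $F$-mass $2^{-i}$. Let $B$ be the union of two adjacent ones, and put $z=2i+t$. Each of the bounds
$$
|F_n(B)-F(B)|\le\sqrt{\frac{2F(B)z}{n}}+\frac zn,\qquad
\sup_{B'\subset B}\Bigl|F_n(B')-\frac{F_n(B)}{F(B)}F(B')\Bigr|\le\sqrt{\frac{2F_n(B)z}{n}},
$$
where $B'$ ranges over intervals, fails with probability at most $2e^{-z}$. The first is Fact~\ref{bern}. The second is the inequality $\Pr\{\sup|F_N-F|>\sqrt{z/(2N)}\}\le2e^{-z}$ of Massart~(1990), applied conditionally to the observations in $B$. Let $\EE_n(t)$ be the event that all these bounds hold. Its complement has probability at most $\sum_{i\ge3}4\cdot2^ie^{-2i-t}\le e^{-t}$.

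Every interval $B'$ with $F(B')\le2^{1-j}$ lies in such a $B$ with $i=j-1$. So $|F_n(B')-F(B')|\le C\omega2^{-j}$ when $\omega\le1$. The test and (\ref{Lam}) give $|F_n(A)-2^{-j}|\le C\omega2^{-j}$. For small $\omega$ it follows that $A$ contains no interval of $F$-mass $2^{1-j}$. We may therefore take $B'=A$ and obtain $|2^jF(A)-1|\le C\omega$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{main}}

The functions $1_S(y)$ and $y1_S(y)$, with $S$ an interval, form VC-subgraph classes with a square integrable envelope. For such classes $\sqrt n\,\E\sup_s|F_ns-Fs|$ is bounded in $n$ (van der Vaart and Wellner, 1996, Theorems~2.6.7 and 2.14.1). So we can fix $t$ such that, with probability at least $1-\eps$, the event $\EE_n(t)$ occurs and
\begin{equation}\label{donsker}
|(F_n-F)1_S|+|(F_n-F)(y1_S)|\le t/\sqrt n\qquad\mbox{for all intervals }S.
\end{equation}
We work on this event and take $n$ large. Constants, and the meaning of ``large'', depend only on $f,J,\alpha,t$. Note that $\lambda_n\le\log(1+\log n)$, and that Fact~\ref{quant} gives
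\begin{equation}\label{tail}
1+|y|\le C\log(1/\delta(y))\qquad\mbox{for }y\in J.
\end{equation}
Put $J_n:=\{y\in J:\delta(y)\ge(\log n)^2/n\}$ and $R(p):=\sqrt{\log(1/p)/(np)}$.

Fix $g\in\CC_n(\alpha)$. By (\ref{cell}) with $p=\delta(x)$, the interval $J_n$ lies in the interior of the support of $g$. The function $u:=\psi-\phi$ is concave there, with curvature measure $\nu_g$. Let $a$ be a tangent line to $u$ at the conditional median $x_0$ of $F$ on $J$.

\begin{Lemma}\label{straight}
$0\le a(x)-u(x)\le CR(\delta(x))$ for all $x\in J_n$.
\end{Lemma}

\begin{Lemma}\label{affine}
$|a(x)|\le\sigma_J(x)\sqrt{2\lambda_n/n}+C(1+|x|)/\sqrt n$ for all $x\in J$.
\end{Lemma}

By (\ref{tail}) we have $(1+|x|)/\sqrt n\le CR(\delta(x))$, so the two lemmas prove the theorem.

\medskip\noindent{\bf Proof of Lemma~\ref{straight}:}
For $y\in J_n$ let $A(y)$ be the cell in (\ref{cell}) for the point $y$ and $p=\delta(y)$, and let $j$ be its level. Its block lies in $J$, so Lemma~\ref{concave} applies with $\Delta=0$. Put
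$$
z:=n2^{-j}\kappa(A(y))^2 .
$$
Since $2^j\le32n/(\log n)^2$, the quantity $\omega$ of Lemma~\ref{transfer} is $O((\log n)^{-1/2})$ for every horizon $\tau\in[1,n]$. The tests (T1) thus give $\kappa(A(y))\le1$, so $z\le n$. If $z>1$, then the tests (T3) for $A(y)$ have horizon $n/z\in[1,n]$, and Lemmas~\ref{concave} and~\ref{transfer} give
$$
z\le C(j+t+\lambda(z))\le C(j+\sqrt z).
$$
In either case $z\le Cj$, that is,
\begin{equation}\label{kappa}
\kappa(A(y))\le CR(\delta(y)).
\end{equation}
This bound no longer involves $\lambda_n$.

We now integrate the curvature, treating $x\ge x_0$; the other side is symmetric. For $r\ge0$ let $p_r:=2^{-r-1}F(J)$, and let $x_r\ge x_0$ satisfy $\delta(x_r)=p_r$. Put $B_r:=[x_r,x_{r+1}]$. Apply Fact~\ref{quant} to $f$ conditioned on $J$, and write $w(v):=q(1-v)$. Then
$$
|B_r|=\int_{2^{-r-2}}^{2^{-r-1}}\frac{dv}{w(v)},
$$
which is non-increasing in $r$ because $w(2v)\le2w(v)$.

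By (\ref{cell}), the cells $A(y)$ with $y\in B_r\cap J_n$ have $F$-mass at least $p_r/128$. They lie in the interval that corresponds to $v\in[2^{-r-3},3\cdot2^{-r-2}]$, on which $w$ varies by a factor of at most 6 by Fact~\ref{quant}. Hence $|A(y)|\ge c|B_r|$. These cells belong to at most two levels, so their number is bounded. With (\ref{kappa}) we get
$$
\nu_g(B_r\cap J_n)\le CR(p_r)/|B_r| .
$$
Let $x\in B_s\cap J_n$. Since $R(p_r)\le2^{-(s-r)/2}R(p_s)$ for $r\le s$,
$$
0\le a(x)-u(x)\le\int_{[x_0,x]}(x-y)\,\nu_g(dy)\le C\sum_{r=0}^s(s-r+1)R(p_r)\le CR(p_s)\le CR(\delta(x)).
$$
\hfill$\Box$

\medskip\noindent{\bf Proof of Lemma~\ref{affine}:}
Write $\langle a,b\rangle:=\int_Jabf$, with norm $\|\cdot\|$. Let $j$ be the smallest integer with $j\ge j_0$ and $2^j\ge(1+\lambda_n)^2$, where $j_0=j_0(f,J)$ is chosen below. Then $j\le C\log(2+\lambda_n)$, so (\ref{Lam}) gives
\begin{equation}\label{sqrtLam}
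\sqrt{2\Lambda(n/n_0,\eta_j)}\le\sqrt{2\lambda_n}+C .
\end{equation}
Let $p:=16\cdot2^{-j}$, and let $S$ be the union of the cells at level $j$ that meet $\{y\in J:\delta(y)\ge p\}$. We take $j_0$ so large that $p\le F(J)/4$; then $S$ contains a fixed interval. By (\ref{cell}) and Lemmas~\ref{concave} and~\ref{transfer}, these cells are inner and
$$
S\subset\{y\in J:\delta(y)\ge p/2\}\subset J_n,\qquad F(J\setminus S)\le2p,\qquad\sup_S|u|\le n^{-1/3}.
$$

Let $b$ be affine with $\|b\|=1$. Its coefficients are bounded, so by (\ref{tail}) we have $\sup_S|b|\le N:=Cj$. Rounding the end values of $b/N$ on $S$ gives a function $s$ of type (T2) such that $\tilde b:=Ns$ satisfies $|\tilde b-b|\le N2^{-j}$ on $S$. The coefficients of $\tilde b$ on $S$ are bounded, and
$$
\|\tilde b-b\|\le N2^{-j}+(Fb^4)^{1/4}(2p)^{1/4}\le C_02^{-j/4}=:\zeta,
$$
where $C_0$ depends only on $f$ and $J$. Choose $j_0$ so large that $\zeta\le\frac12$. By the choice of $j$ we also have $\zeta\sqrt{1+\lambda_n}\le C_0$.

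Since $\tilde b$ vanishes off $S$ and $g/f=1+O(n^{-1/3})$ on $S$, we have $\sd_G(\tilde b)\le\sd_F(b1_J)+\zeta+Cn^{-1/6}$. The test for $s$, together with (\ref{donsker}) and (\ref{sqrtLam}), yields
\begin{equation}\label{score}
|G\tilde b-F\tilde b|\le\sd_F(b1_J)\sqrt{2\lambda_n/n}+C/\sqrt n .
\end{equation}
On the other hand $|e^u-1-u|\le n^{-2/3}$ on $S$. Given $X\in J$, the variable $\delta(X)$ is uniform on $(0,F(J)/2)$, so (\ref{tail}) gives $\int_J(1+|y|)R(\delta(y))f(y)\,dy\le C/\sqrt n$. Lemma~\ref{straight} therefore shows that
$$
G\tilde b-F\tilde b=\int_S\tilde b\,(e^u-1)f=\langle a,\tilde b\rangle+O(n^{-1/2}).
$$
Combining this with (\ref{score}), we obtain for every affine $b$ with $\|b\|=1$
$$
|\langle a,b\rangle|\le\sd_F(b1_J)\sqrt{2\lambda_n/n}+C/\sqrt n+\zeta\|a\| .
$$
If $a\ne0$, the choice $b=a/\|a\|$ gives $\|a\|\le C\sqrt{(1+\lambda_n)/n}$. Hence $\zeta\|a\|\le C/\sqrt n$. Now take $b=K_x/\|K_x\|$, and use Fact~\ref{kernel} and $\|K_x\|\le C(1+|x|)$. \hfill$\Box$

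\subsection{Proof of Corollary~\ref{area}}

By (\ref{sigma}) we have $\int\sigma^2f=\sum_i(2-F(J_i))=2k-1$, which gives the first claim.

Work on the event of the previous proof, and define $\delta$ piece by piece. Let $w(x)$ be the right side of (\ref{mainbound}) and let $\Omega:=\{\delta\ge n^{-3/4}\}$. For large $n$ we have $w\le1$ on $\Omega$, so the width there is at most $2f\sinh w\le f(2w+w^2)$. Moreover
$$
\int_\Omega wf\le\sqrt{2\lambda_n/n}\int\sigma f+C/\sqrt n,\qquad\int_\Omega w^2f\le C(\log n)^2/n .
$$
The complement of $\Omega$ consists of $k-1$ intervals of length $O(n^{-3/4})$ and two half-lines of $F$-mass $n^{-3/4}$. It remains to show that the integral of $e^{\hat\mu_n}$ over these is $O(n^{-1/2})$.

Let $g\in\CC_n(\alpha)$ and let $x_0$ be the conditional median of $J_1$. Since $|\psi-\phi|\le1$ on a fixed neighborhood of $x_0$, we have $c\le g(x_0)\le C$ and $c\le G(x_0)\le1-c$. Fact~\ref{quant} gives $\sup g\le Cg(x_0)$, which settles the $k-1$ intervals. As $\int g=1$, we have $g\le g(x_0)/e$ at distance $e/g(x_0)$ from $x_0$. By concavity of $\psi$ it follows that $g(x)\le Ce^{-c|x|}$, uniformly in $g$.

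Consider the right half-line $(\xi,\infty)$; the left one is symmetric. By Lemma~\ref{transfer} it meets a bounded number of cells at a level with $2^{-j}\asymp n^{-3/4}$, so $1-G(\xi)\le Cn^{-3/4}$. For $\xi<y<x$ we have $g(y)\ge\min(g(x_0),g(x))\ge cg(x)$, and hence $g(x)\le Cn^{-3/4}/(x-\xi)$. A weighted geometric mean of the two bounds gives
$$
g(x)\le Cn^{-1/2}(x-\xi)^{-2/3}e^{-c|x|},
$$
whose integral over $(\xi,\infty)$ is $O(n^{-1/2})$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{lower}}

We give the proof on $\R^d$. It compares each $\theta$ with a least favorable neighbor $\theta'$.

\begin{Lemma}\label{shift}
The function $\sigma$ is continuous on $\Theta$. Let $Q\subset\Theta$ be a compact cube on which $\sigma>0$. For small $\rho>0$ there is a measurable map $\theta\mapsto\theta'$ from $Q$ to $\Theta$ such that, uniformly on $Q$:
\begin{itemize}
\item[(i)] $\gamma(\theta')-\gamma(\theta)=\rho\,\sigma(\theta)+O(\rho^{5/4})$;
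\item[(ii)] under $f_\theta$, $\log(f_\theta/f_{\theta'})$ has mean $\rho^2/2+O(\rho^{9/4})$ and variance $\rho^2+O(\rho^{9/4})$;
\item[(iii)] $|\int_Q(H(\theta')-H(\theta))\,d\theta|\le C\sqrt\rho$ for all measurable $H:\Theta\to[0,1]$.
\end{itemize}
The same is true with $-\gamma$ in place of $\gamma$.
\end{Lemma}

Write $l_n:=\log\log n$. Decreasing $M_n$ increases $\pi_n$, so we may assume $0<M_n\le\sqrt{l_n}$ for large $n$. Let $V_n:=\min_{i\le n}U_i$. Let $b_n(\theta)$ be the probability that the event in $\pi_n(\theta)$ occurs and $V_n\ge\gamma(\theta)$. Then $\pi_n\le\alpha+b_n$, and $b_n=0$ where $\sigma=0$. The open set $\{\sigma>0\}$ is a countable union of compact cubes. By Fatou's lemma, and since $b_n\le1$, both claims follow if for each such cube $Q$
\begin{equation}\label{goal}
\frac1{\log N}\sum_{n=3}^N\frac1n\int_Qb_n\to0 .
\end{equation}

Put $H_n(\theta):=\Pr_\theta\{V_n\ge\gamma(\theta)\}$ and $a_n:=\int_QH_n$. Both are non-increasing in $n$. For large $n$, apply Lemma~\ref{shift} with $\rho:=(\sqrt{2l_n}-\sqrt{M_n})/\sqrt n$, and let $n':=\lceil n/l_n^2\rceil$. By (i), $\gamma(\theta')>\gamma(\theta)$, and the event in $b_n(\theta)$ implies $\gamma(\theta)\le V_n<\gamma(\theta')$. It is therefore contained in the union of
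$$
E_1:=\{\gamma(\theta)\le V_{n'}<\gamma(\theta')\}\qquad\mbox{and}\qquad E_2:=\{V_n<\gamma(\theta')\le V_{n'}\}.
$$
Since $n'\rho^2\to0$, (ii) and Pinsker's inequality show that the laws of $n'$ observations under $\theta$ and $\theta'$ have total variation distance $o(1)$. Hence
$$
\Pr_\theta(E_1)=H_{n'}(\theta)-H_{n'}(\theta')+o(1),
$$
and the integral of this over $Q$ is $o(1)$ by (iii).

By (ii), the log likelihood ratio of $n$ observations has mean $l_n-\sqrt{2l_nM_n}+M_n/2+o(1)$ and variance $O(l_n)$ under $\theta$. By Chebyshev's inequality it exceeds $l_n-\sqrt{l_n}$ with probability $O(1/M_n)$. Thus
$$
\Pr_\theta(E_2)\le o(1)+e^{l_n-\sqrt{l_n}}\,\Pr_{\theta'}(E_2)=o(1)+e^{l_n-\sqrt{l_n}}\bigl(H_{n'}(\theta')-H_n(\theta')\bigr).
$$
All $o(1)$ terms are uniform on $Q$. Using (iii) and $e^{l_n}\sqrt\rho\to0$, we obtain for large $n\le N$
$$
\int_Qb_n\le o(1)+e^{-\sqrt{l_N}}(\log N)(a_{n'}-a_n),
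$$
where $o(1)$ refers to $n\to\infty$. An increment $a_{i-1}-a_i$ occurs in $a_{n'}-a_n$ only if $i\le n<il_N^2$. So the sum of $(a_{n'}-a_n)/n$ over these $n$ is at most $|Q|(1+2\log l_N)$. As $e^{-\sqrt{l_N}}\log l_N\to0$, this proves (\ref{goal}). For lower confidence bounds, replace $\gamma$ by $-\gamma$.

\medskip\noindent{\bf Proof of Lemma~\ref{shift}:}
For $\theta$ in a compact subset of $\Theta$ we have $f_\theta\le Ce^{\phi_0}\le Ce^{-c|y|}$, and the concave function $\chi:=\phi_0-\theta$ satisfies $\chi(x)\ge c_0>0$. For a fixed $C_1$ let $T:=\{y:|\chi(y)|\le C_1\rho(1+|y|)\}$. We claim that
\begin{equation}\label{thin}
\int_T(1+|y|)^2e^{\phi_0(y)}\,dy=O(\sqrt\rho).
\end{equation}
Let $B$ be the ball with center $x$ and radius $r:=(\log\rho)^2$. Its complement contributes $O(\rho)$. On $T\cap B$ we have $|\chi|\le t:=C\rho r$. By concavity, the homothety with center $x$ and ratio $(c_0-2t)/(c_0+t)$ maps $B\cap\{\chi\ge-t\}$ into $B\cap\{\chi\ge2t\}$. So $T\cap B$ has volume at most $Ctr^d$, and (\ref{thin}) follows.

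If the coefficients of $\tilde\theta$ and $\theta$ differ by at most $\rho$, then $J_\theta\triangle J_{\tilde\theta}\subset T$ up to a null set, for a suitable $C_1$, and $|f_{\tilde\theta}-f_\theta|\le C\rho(1+|y|)e^{\phi_0}$. Hence the moments of order at most two of $f_\theta1_{J_\theta}$ are locally H\"older continuous in $\theta$ with exponent $\frac12$. The same then holds for $\sigma^2(\theta)$ and for the coefficients of the kernel $K_x^\theta$ of Fact~\ref{kernel}. On $Q$ it also holds for $v_\theta:=K^\theta_x/\sigma(\theta)$.

Divide $Q$ into congruent cubes with side of order $\sqrt\rho$. On each of them let $\bar v$ be the value of $v_\theta$ at the center, and set $\theta':=\theta+\rho\bar v$. Each cube is translated by $O(\rho)$, which gives (iii).

On the support of $e^{\phi_0}$ let $u:=\min(\phi_0,\theta')-\min(\phi_0,\theta)$, so that $\log(f_{\theta'}/f_\theta)=u-\log\E_\theta e^u$. We have $|u|\le C\rho(1+|y|)$, and $u=\rho\bar v1_{J_\theta}$ almost everywhere outside $T$ if $C_1$ is large enough. The coefficients of $\bar v-v_\theta$ are $O(\rho^{1/4})$. With (\ref{thin}), this shows that $u-\rho v_\theta1_{J_\theta}$ has norm $O(\rho^{5/4})$ in $L^2(f_\theta)$. Writing $\sigma=\sigma(\theta)$, Fact~\ref{kernel} gives
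$$
\E_\theta u=\frac\rho\sigma+O(\rho^{5/4}),\qquad\Var_\theta u=\rho^2+O(\rho^{9/4}),\qquad u(x)=\rho\,\frac{1+\sigma^2}{\sigma}+O(\rho^{5/4}).
$$
The exponential tails give $\log\E_\theta e^u=\E_\theta u+\frac12\Var_\theta u+O(\rho^3)$, and (i) and (ii) follow. For $-\gamma$ use $\theta':=\theta-\rho\bar v$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{multi}}

The lower bound was proved above. By exhausting $J$ with rational polytopes, choose $P=P_i$ with $I\subset P\subset J$ and $\sigma_P\le\sigma_J+\eps/2$ on $I$. Let $P^r$ be the closed $r$-neighborhood of $P$, and choose $r>0$ with $P^{3r}\subset J$. Take a rational grid of cubes of diameter at most $r/2$, and consider the finitely many cubes $B$ that meet $P^{2r}$. By Chebyshev's inequality, with probability at least $1-\eps/2$ they all satisfy $|F_n(B)-F(B)|\le C/\sqrt n$.

On this event let $g\in\CC_n(\alpha)$ and $u:=\psi-\phi$, which is concave on $J$. We claim that for large $n$, and for $\tau\in\{\tau_0,\tau_i\}$ with $1\le\tau\le n$,
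\begin{equation}\label{supP}
\sup_P|u|\le C\sqrt{(1+\lambda(n/\tau))/n}.
\end{equation}
The tests of $1_B$ with horizon $\tau$ give $|\log(G(B)/F(B))|\le\omega$, with $\omega$ of the order of the right side. So each cube contains a point with $u\ge-\omega$ and a point with $u\le\omega$. Comparing support functions shows that the convex hull of the former points contains $P^r$. Hence $u\ge-\omega$ on $P^r$. Take $y_0\in P^{r/2}$ with $u(y_0)\le\omega$, and let $c:=r/(2\operatorname{diam}P^r)$. For $y\in P$ the point $y_0+c(y_0-y)$ lies in $P^r$, so concavity gives $(1+c)\omega\ge-\omega+cu(y)$. This proves (\ref{supP}).

Put $z:=n\kappa_i^2$. Since $\kappa_i\le\sup_P|u|$, the case $\tau=n_0$ of (\ref{supP}) gives $z\le n$. If $z>1$, the case $\tau=\tau_i=n/z$ gives $z\le C(1+\lambda(z))$. Hence $z\le C$. So there is an affine $a$ with
$$
\sup_P|u-a|\le C/\sqrt n,\qquad\sup_P|a|\le C_1\sqrt{(1+\lambda_n)/n}.
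$$

Let $\zeta:=\eps/(2+2C_1)$, and let $K_x$ be the kernel of Fact~\ref{kernel} for $P$. Choose finitely many rational affine functions $b$ such that for each $x\in I$ one of them satisfies $\sup_P|b-K_x|\le\zeta$. With probability at least $1-\eps/2$ they all satisfy $|(F_n-F)(b1_P)|\le C/\sqrt n$. A rational multiple of $b1_P$ is tested with horizon $n_0$, and $g/f=1+O(n^{-1/3})$ on $P$. As in (\ref{score}) we get
$$
|(G-F)(b1_P)|\le(\sigma_P(x)+\zeta)\sqrt{2\lambda_n/n}+C/\sqrt n .
$$
Finally $(G-F)(b1_P)=\int_Pbaf+O(n^{-1/2})$, and $|\int_Pbaf-a(x)|\le\zeta\sup_P|a|$ by Fact~\ref{kernel}. Therefore
$$
|u(x)|\le(\sigma_P(x)+\zeta+\zeta C_1)\sqrt{2\lambda_n/n}+C/\sqrt n\le(\sigma_J(x)+\eps)\sqrt{2\lambda_n/n}+C/\sqrt n .
$$
\hfill$\Box$

\subsection*{References}

\begin{description}
\item Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. {\sl Ann. Probab.} {\bf 24}, 35--48.
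\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\sl Concentration Inequalities}. Oxford University Press.
\item Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. {\sl Electron. J. Stat.} {\bf 4}, 254--270.
\item Darling, D.A. and Robbins, H. (1967). Confidence sequences for mean, variance, and median. {\sl Proc. Natl. Acad. Sci. USA} {\bf 58}, 66--68.
\item Datta, A., Mukherjee, S. and Sen, B. (2024). Optimal confidence bands for shape-restricted regression in multidimensions. arXiv:2401.12753.
\item Deng, H., Han, Q. and Sen, B. (2020). Inference for local parameters in convexity constrained models. arXiv:2006.10264.
\item Donoho, D.L. (1988). One-sided inference about functionals of a density. {\sl Ann. Statist.} {\bf 16}, 1390--1420.
\item Duchi, J. and Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794.
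\item D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. {\sl Bernoulli} {\bf 9}, 423--449.
\item D\"umbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. {\sl Bernoulli} {\bf 15}, 40--68.
\item Farrell, R.H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. {\sl Ann. Math. Statist.} {\bf 35}, 36--72.
\item Gangrade, A., Rinaldo, A. and Ramdas, A. (2023). A sequential test for log-concavity. arXiv:2301.03542.
\item Hengartner, N.W. and Stark, P.B. (1995). Finite-sample confidence envelopes for shape-restricted densities. {\sl Ann. Statist.} {\bf 23}, 525--550.
\item Howard, S.R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. {\sl Ann. Statist.} {\bf 49}, 1055--1080.
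\item Kim, A.K.H., Guntuboyina, A. and Samworth, R.J. (2018). Adaptation in log-concave density estimation. {\sl Ann. Statist.} {\bf 46}, 2279--2306.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\sl Ann. Probab.} {\bf 18}, 1269--1283.
\item Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
\item van der Vaart, A.W. and Wellner, J.A. (1996). {\sl Weak Convergence and Empirical Processes}. Springer, New York.
\item Walther, G., Ali, A., Shen, X. and Boyd, S. (2022). Confidence bands for a log-concave density. {\sl J. Comput. Graph. Statist.} {\bf 31}, 1426--1438.
\end{description}

\end{document}
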